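# When Does Averaging Moments Shorten an Annealing Path?

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling estimates a partition function by moving along a path of distributions. In an exponential family, the two standard paths average either the natural parameters or the moments of the endpoints. Under perfect transitions and linear schedules, they have the same asymptotic cost. We ask which is cheaper when each is given its optimal schedule, or equivalently, which is shorter in the Fisher metric. For nearby endpoints, the lengths agree through fourth order, and the sign of the fifth-order term is set by a multivariate form of Pearson's kurtosis criterion. We deduce that, beyond one dimension, the tie persists for all endpoints only in products of Gaussian location and Wishart families. For arbitrary endpoints, we prove that the moments path is strictly shorter between any two multivariate Gaussians with different means, and is never longer in the family of all distributions on a finite set. For restricted Boltzmann machines, either path can win.

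## 1. Introduction

Comparing generative models by held-out likelihood usually requires estimating partition functions. Annealed importance sampling (AIS) (Neal, 2001) does so using a path from a tractable distribution to the target, together with a schedule for traversing it. Geometric averages are the customary path. For exponential families, Grosse et al. (2013) proposed averaging moments instead. They showed that the two paths have equal asymptotic cost under linear schedules, so a tuned moments path is at least as good as an *untuned* geometric path. They compared the two tuned paths analytically for univariate Gaussians of equal variance, where tuning the geometric path gains nothing.

The optimal cost of a path is determined by its Fisher length (Gelman & Meng, 1998), and later work has studied these lengths. Nielsen (2023; 2024) examined both paths numerically for Gaussians and bounded both lengths by the square root of the Jeffreys divergence. Chehab et al. (2023) showed that a reparameterized mixture path is optimal in a limit of vanishing overlap. Sharon & Kuhnle (2026) compared the moments path with the shortest path. For categorical distributions they found the sharp ratio $\pi/(2\sqrt2)$, which implies that it is at most about 1.11 times as long as the geometric path. To our knowledge, the question of which path is shorter has not been treated in general.

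In this paper, we derive an exact formula for the difference between the two lengths. We use it to determine the winner for nearby endpoints (Theorem 1) and to classify the families in which the paths always tie (Theorem 2). We then prove that moment averaging never loses, however distant the endpoints, for Gaussians of any dimension (Theorem 3) and for categorical distributions (Theorem 4). In both cases we identify all ties.

## 2. Annealing in Exponential Families

Consider a minimal exponential family

$$p(\mathbf x)=h(\mathbf x)\exp\big(\boldsymbol\eta^T\mathbf g(\mathbf x)-A(\boldsymbol\eta)\big)$$

whose natural parameter space $\Theta\subseteq\mathbb R^d$ is open. Its moments are $\mathbf s=\nabla A$ and its Fisher information is $\mathbf G=\nabla^2A$. In moment coordinates, the Fisher metric is $\mathbf G^{-1}=\nabla^2A^*$, where $A^*$ is the convex conjugate of $A$.

Fix distinct endpoints $p_a$ and $p_b$, with differences $\Delta\boldsymbol\eta=\boldsymbol\eta_b-\boldsymbol\eta_a$ and $\Delta\mathbf s=\mathbf s_b-\mathbf s_a$. The geometric path $\gamma_{GA}$ is linear in $\boldsymbol\eta$, and the moments path $\gamma_{MA}$ is linear in $\mathbf s$. Denote their Fisher lengths by $\ell_{GA}$ and $\ell_{MA}$.

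We assume *perfect transitions*, meaning that AIS samples each intermediate distribution exactly. With $K$ steps, the bias of the log weights is then asymptotic to $\mathcal F/K$, where $\mathcal F$ is half the integral of the squared Fisher speed (Grosse et al., 2013). Linear schedules give $\mathcal F=\frac12\Delta\boldsymbol\eta^T\Delta\mathbf s$ on both paths. Optimal schedules give $\ell_{GA}^2/2$ and $\ell_{MA}^2/2$.

The binned spline schedules of Grosse et al. approach the cost $\ell_{MA}^2/2$ as their knots become dense. Hence, whenever $\ell_{MA}<\ell_{GA}$, a moments spline with enough knots outperforms every schedule on the geometric path.

## 3. Comparing Path Lengths

Neither length has a closed form in general. We compare them by sliding the initial distribution along $\gamma_{GA}$ and measuring how quickly the remaining moments path shrinks.

In moment coordinates, $\gamma_{GA}$ has initial velocity $\boldsymbol\xi=\mathbf G_a\Delta\boldsymbol\eta$. Its initial speed is $\sqrt{\kappa_2}$, where $\kappa_2=\Delta\boldsymbol\eta^T\mathbf G_a\Delta\boldsymbol\eta$. Define the rate of progress $D$ and the excess speed $\mathcal E$ by

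$$D=-\frac{d}{dt}\,\ell_{MA}(\gamma_{GA}(t),p_b)\Big|_{t=0},\qquad \mathcal E(p_a,p_b)=\sqrt{\kappa_2}-D.$$

Let $\boldsymbol\eta(\beta)$ and $\mathbf G_\beta$ be the natural parameters and Fisher information of $\gamma_{MA}(\beta)$, so that $\dot{\boldsymbol\eta}=\mathbf G_\beta^{-1}\Delta\mathbf s$. Put

$$I(\beta)=\Delta\mathbf s^T\dot{\boldsymbol\eta}(\beta),\qquad m(\beta)=\boldsymbol\xi^T\dot{\boldsymbol\eta}(\beta).$$

Then $\ell_{MA}=\int_0^1\sqrt I$, while $\int_0^1 I=m(0)$ and $\int_0^1m=\kappa_2$.

**Lemma 1.** *For any distinct endpoints,*

$$\ell_{GA}-\ell_{MA}=\int_0^1\frac{\mathcal E(\gamma_{GA}(t),p_b)}{1-t}\,dt, \tag{1}$$

$$D=\frac12\int_0^1\frac{2m-(1-\beta)m'}{\sqrt I}\,d\beta. \tag{2}$$

*Proof.* The geometric path from $\gamma_{GA}(t)$ to $p_b$ has initial velocity $(1-t)\dot\gamma_{GA}(t)$. The integrand in (1) is therefore the speed of $\gamma_{GA}$ plus $\frac d{dt}\ell_{MA}(\gamma_{GA}(t),p_b)$. Integrating gives (1).

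Moving $\mathbf s_a$ with velocity $\boldsymbol\xi$ moves $\mathbf s(\beta)$ with velocity $(1-\beta)\boldsymbol\xi$ and $\Delta\mathbf s$ with velocity $-\boldsymbol\xi$. By symmetry of $\nabla^3A^*$, the quantity $I=\Delta\mathbf s^T\nabla^2A^*\Delta\mathbf s$ changes at rate $(1-\beta)m'-2m$. This gives (2). □

The excess has a useful factorization. Define

$$\rho=\frac mI,\qquad M(\beta)=\int_0^\beta m,\qquad \bar I(\beta)=\frac1{1-\beta}\int_\beta^1I,$$

$$H=M+(1-\beta)\rho\bar I,\qquad Q=\beta\bar I-M.$$

**Lemma 2.** *If $H>0$ on $[0,1]$, then*

$$\mathcal E=\frac12\int_0^1(1-\beta)\,\rho'\left(\frac{\bar I}{\sqrt H}-\sqrt I\right)d\beta. \tag{3}$$

*The last factor has the sign of*

$$\bar I^2/I-H=Q+(1-\beta)\bar I\,Q'/I. \tag{4}$$

*Proof.* Let $W=(1-\beta)\sqrt I$. Substituting $m=\rho I$ into (2) and integrating by parts,

$$D=\int_0^1\Big(-\rho W'-\tfrac12W\rho'\Big)=\rho(0)W(0)+\frac12\int_0^1W\rho'.$$

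On the other hand, $\sqrt{H(0)}=\rho(0)W(0)$, $H(1)=\kappa_2$, and $H'=(1-\beta)\bar I\rho'$. Integrating $(\sqrt H)'$ and subtracting $D$ gives (3). Equation (4) follows by substituting $M=\beta\bar I-Q$ and

$$(1-\beta)Q'=\bar I-\beta I-(1-\beta)m \tag{5}$$

into the definition of $H$. □

## 4. Nearby Endpoints

### 4.1. A Kurtosis Criterion

Let $Y=\Delta\boldsymbol\eta^T(\mathbf g(\mathbf x)-\mathbf s_a)$ be the centered log-likelihood ratio, with cumulants $\kappa_2,\kappa_3,\kappa_4$ under $p_a$. Let

$$\mathbf c=\operatorname{cov}(\mathbf g,Y^2),\qquad \chi=\mathbf c^T\mathbf G_a^{-1}\mathbf c.$$

Thus $\chi$ is the variance of $Y^2$ explained by linear regression on the sufficient statistics. Define

$$B=\kappa_2\chi-\kappa_3^2,\qquad P=3\chi-2\kappa_4.$$

Both are analytic in $\boldsymbol\eta_a$ and homogeneous polynomials in $\Delta\boldsymbol\eta$. Since $\kappa_3=\Delta\boldsymbol\eta^T\mathbf c$, the Cauchy–Schwarz inequality gives $B\ge0$.

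**Theorem 1.** *As $\Delta\boldsymbol\eta\to0$, locally uniformly in $\boldsymbol\eta_a$,*

$$\ell_{GA}-\ell_{MA}=\frac{B\,P}{1920\,\kappa_2^{5/2}}+O(\|\Delta\boldsymbol\eta\|^6). \tag{6}$$

[See appendix for proof.]

The leading term has degree five. In a direction with $B>0$, moment averaging wins at short range if $2\kappa_4<3\chi$ and loses if $2\kappa_4>3\chi$. When $d=1$, the boundary $P=0$ is Pearson's line $2\kappa_2\kappa_4=3\kappa_3^2$, on which the gamma distributions lie. In that case, however, $B=0$ and the paths trace the same curve.

For $d\ge2$, the polynomial $B$ vanishes identically at $\boldsymbol\eta_a$ only if $\nabla^3A(\boldsymbol\eta_a)=0$ (compare Sharon & Kuhnle, 2026). To see this, choose coordinates with $\mathbf G_a=\mathbf I$. Then $B\equiv0$ says that the cubic form $\nabla^3A$ has zero tangential gradient on the unit sphere. It is therefore constant there, and since it is odd, it is zero.

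Adding sufficient statistics leaves $\kappa_4$ unchanged and can only increase $\chi$. The criterion thus favors moment averaging in richer families. Restricted Boltzmann machines (RBMs) exhibit both signs.

**Corollary 1.** *Consider binary RBMs with at least two visible and two hidden units, and let $p_a$ be uniform. Each of $\ell_{MA}<\ell_{GA}$ and $\ell_{GA}<\ell_{MA}$ holds on a nonempty open set of targets.*

*Proof.* Code the units as $\pm1$. For $Y=v_1$, we have $\chi=0$ and $\kappa_4=-2$, so $P=4$.

For $Y=(v_1+v_2)(h_1+h_2)$, the square $Y^2=4(1+v_1v_2)(1+h_1h_2)$ is uncorrelated with every sufficient statistic. Here $\chi=0$ and $\kappa_4=16$, so $P=-32$.

The statistics $v_1$, $h_1$ and $v_1h_1$ have joint third cumulant 1, so $B>0$ on a dense set of directions. Perturb each example into this set and apply Theorem 1. □

### 4.2. Families Where the Paths Tie

**Theorem 2.** *For $d\ge2$, the following are equivalent.*

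1. *$\ell_{GA}=\ell_{MA}$ for all endpoints.*
2. *$P$ vanishes identically.*
3. *After an affine change of natural parameters, and up to an affine function,*

$$A(\boldsymbol\eta_0,\dots,\boldsymbol\eta_r)=\tfrac12\|\boldsymbol\eta_0\|^2-\sum_{j=1}^r\alpha_j\log\det\boldsymbol\eta_j, \tag{7}$$

*where $\alpha_j>0$ and $\boldsymbol\eta_1,\dots,\boldsymbol\eta_r$ lie in irreducible symmetric cones.*

Equation (7) describes a product of a Gaussian location family and Wishart families, which include gamma scale families. Either kind of factor may be absent.

*Proof.* Suppose the first statement holds. By Theorem 1, $BP\equiv0$ on $\Theta\times\mathbb R^d$, so by analyticity one factor vanishes identically. If it is $B$, then $A$ is quadratic, and $P\equiv0$ as well.

Suppose next that $P\equiv0$. Polarization gives equation (3) of Hildebrand (2013), which says that $\nabla^3A$ is parallel for the Fisher metric. His Lemmas 3.3 and 3.6 show that any solution has the local form

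$$A(\boldsymbol\eta+\mathbf z)=\text{affine}+\sum_{k\ge2}\frac{(-1)^k}{k}\langle\mathbf z,\mathbf z^{k-1}\rangle.$$

The powers are taken in a Jordan algebra for which the Hessian inner product is invariant.

By invariance, orthogonal complements of ideals are ideals. The algebra therefore splits orthogonally into simple ideals and an ideal with zero product. The latter contributes the quadratic term in (7). Each simple ideal has a unit and is Euclidean, and its inner product is a positive multiple $\alpha$ of the trace form (Faraut & Korányi, 1994, Prop. III.4.1). Its series sums to $\alpha[\operatorname{tr}\mathbf z-\log\det(\mathbf e+\mathbf z)]$, where $\mathbf e$ is the unit. This proves (7) locally. It extends throughout $\Theta$ by analyticity, and $\Theta$ cannot meet the boundary of a cone, where (7) diverges.

Finally, suppose (7) holds. The Gaussian factor has the same constant speed on both paths. In a cone factor, $\mathbf s=-\alpha\boldsymbol\eta^{-1}$. Use an automorphism of the cone to make $\boldsymbol\eta_a=\mathbf e$, and let $\lambda_i$ be the eigenvalues of $\boldsymbol\eta_b$. The squared speeds of $\gamma_{GA}$ and $\gamma_{MA}$ are

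$$\alpha\sum_i\frac{(\lambda_i-1)^2}{(1-\beta+\beta\lambda_i)^2}\qquad\text{and}\qquad\alpha\sum_i\frac{(\lambda_i-1)^2}{(\beta+(1-\beta)\lambda_i)^2}.$$

The substitution $\beta\mapsto1-\beta$ exchanges these in all factors at once, so the lengths agree. □

## 5. Distant Endpoints

Annealing is mainly useful when the endpoints are far apart. We now settle the comparison at every distance for two basic families.

### 5.1. Annealing Between Arbitrary Gaussians

**Theorem 3.** *In the family of all nondegenerate Gaussians on $\mathbb R^n$, we have $\ell_{MA}\le\ell_{GA}$. Equality holds exactly when the endpoints have the same mean.*

The proof reduces to a scalar inequality. Given finitely many weights $w_j\ge0$, not all zero, and positions $y_j>0$, define

$$X^2=\sum_jw_j,\qquad V(x)=\Big(\sum_j\frac{w_j}{(x+y_j)^2}\Big)^{-1/2},\qquad R(y)=\int_0^\infty\frac{y^2\,V(x)}{(x+y)^3}\,dx.$$

Integrating the derivatives of $x/V$ and $-1/V$ gives

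$$\sum_j\frac{w_j}{y_j}R(y_j)=X,\qquad \sum_j\frac{w_j}{y_j^2}R(y_j)=\frac1{V(0)}. \tag{8}$$

We also use the strictly increasing, convex function

$$\omega(z)=\frac1{X+\sqrt{X^2-z}}=\frac12\int_0^1\frac{dt}{\sqrt{X^2-tz}},\qquad 0\le z\le X^2.$$

**Lemma 3.** *Suppose $y_1>y_2$, $w_1=a^2y_1^2$ and $w_2=b^2y_2^2$, with $a,b>0$. Whatever the other weights and positions,*

$$\frac{R(y_1)-R(y_2)}{y_1-y_2}>\omega(q^2),\qquad\text{where } q=\frac{ab}{a+b}(y_1-y_2).$$

[See appendix for proof.]

*Proof of Theorem 3.* Following Calvo & Oller (1990), represent a Gaussian by the second moment matrix $\mathbf S$ of $(1,\mathbf x)$. The moments path is linear in $\mathbf S$, and the Fisher metric is $\frac12\operatorname{tr}[(\mathbf S^{-1}\dot{\mathbf S})^2]$. We drop the factor $\frac12$, which rescales all lengths equally.

By affine invariance, take $p_a=\mathcal N(\mathbf 0,\mathbf I)$ and $p_b=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$. Then $\mathbf S_a=\mathbf I$ and

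$$\mathbf S_b^{-1}=\begin{pmatrix}1+q&-\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\\-\boldsymbol\Sigma^{-1}\boldsymbol\mu&\boldsymbol\Sigma^{-1}\end{pmatrix},\qquad q=\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\boldsymbol\mu.$$

Let $\lambda_j=1/y_j$ be the eigenvalues of $\mathbf S_b$, and set $w_j=(y_j-1)^2$. Let $\pi_j$ be the squared first coordinate of the $j$th vector in an orthonormal eigenbasis. Then

$$\pi_j\ge0,\qquad\sum_j\pi_j=\sum_j\pi_j\lambda_j=1, \tag{9}$$

and $q=\sum_j\pi_j(y_j-1)$.

Along $\gamma_{GA}$, all entries of $\mathbf S^{-1}$ except the upper left one move linearly, while the upper left entry of $\mathbf S$ stays fixed. Hence $-\boldsymbol\xi$ is $\mathbf S_b^{-1}-\mathbf I$ with its upper left entry set to zero. Its norm is $\sqrt{X^2-q^2}$, and its diagonal entries in the eigenbasis are $y_j-1-q\pi_j$. It follows that

$$I=\sum_j\frac{(1-\lambda_j)^2}{(1-\beta+\beta\lambda_j)^2},\qquad m=\sum_j\frac{(y_j-1-q\pi_j)(1-\lambda_j)}{(1-\beta+\beta\lambda_j)^2}.$$

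Substituting $\beta=x/(1+x)$ in (2) and using (8),

$$D=\sum_j(y_j-1-q\pi_j)(1-\lambda_j)R(y_j)=X-q\Lambda,$$

where $\Lambda=\sum_j\pi_j(1-\lambda_j)R(y_j)$. Therefore

$$\mathcal E=\sqrt{X^2-q^2}-D=q\,\big[\Lambda-q\,\omega(q^2)\big]. \tag{10}$$

Now hold the eigenvalues fixed and let $\pi$ range over the polytope (9). Both $\Lambda$ and $q$ are linear in $\pi$. We have $q\ge0$ by Jensen's inequality, and $q\le\max_j(y_j-1)\le X$. Since $q\,\omega(q^2)$ is convex on $[0,X]$, the bracket in (10) is concave in $\pi$.

The polytope has two kinds of vertices. The first is supported on one index with $\lambda_j=1$, and there both $q$ and the bracket vanish. The second is supported on two indices, say with $\lambda_1=1-a$ and $\lambda_2=1+b$, where $a,b>0$. There $w_1=a^2y_1^2$, $w_2=b^2y_2^2$, and

$$\Lambda=\frac{ab}{a+b}\big(R(y_1)-R(y_2)\big),\qquad q=\frac{ab}{a+b}(y_1-y_2).$$

The bracket is then positive by Lemma 3.

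Any $\pi$ with $q>0$ gives positive weight to a vertex of the second kind. Thus $\mathcal E>0$ when the means differ, and $\mathcal E=0$ when they agree. For $t<1$, the mean of $\gamma_{GA}(t)$ equals that of $p_b$ exactly when the mean of $p_a$ does. Equation (1) completes the proof. □

### 5.2. Annealing Between Categorical Distributions

In the family of all positive distributions on a finite set, the moments path is the mixture $(1-\beta)p_a+\beta p_b$.

**Theorem 4.** *In this family, $\ell_{MA}\le\ell_{GA}$. Equality holds exactly when $p_b/p_a$ takes at most two values.*

*Proof.* Take expectations under $p_a$, and write $L=p_b/p_a$, $L_\beta=1-\beta+\beta L$, and $\phi=(L-1)/L_\beta$. Then

$$I=\operatorname{cov}(L,\phi),\qquad m=\operatorname{cov}(\log L,\phi).$$

Both are positive because $\phi$ is strictly increasing in $L$. We determine the signs of the two factors in (3).

Fix $\beta\in(0,1)$ and let $f(L)=\log L-\mathbb E[\log L]-\rho(\beta)(L-1)$. Using $\partial_\beta\phi=-\phi^2$,

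$$\mathbb E[f]=\mathbb E[f\phi]=0,\qquad I\rho'=-\mathbb E[f\phi^2].$$

If $L$ takes two values, the first two equalities force $f$ to vanish at both, so $\rho'=0$. If $L$ takes at least three values, the strictly concave function $f$ cannot vanish at all of them, so it is positive somewhere. It tends to $-\infty$ at both ends of $(0,\infty)$, and hence has exactly two zeros. Let $\phi_1,\phi_2$ be the values of $\phi$ at these zeros. Then

$$\mathbb E[f\phi^2]=\mathbb E[f\,(\phi-\phi_1)(\phi-\phi_2)]<0,$$

so $\rho'>0$. In either case $H$ is nondecreasing from $H(0)>0$, and Lemma 2 applies.

Jensen's inequality gives $\mathbb E[\log L]\le0$ and $\mathbb E[\phi]\le0$, so $m\le\mathbb E[\phi\log L]$. Define $\psi_t(z)=z/((1-t)z+tL)$, which is strictly concave in $z>0$ for $0<t<1$. Since $\psi_t(L)=1$ and $\log L=(L-1)\int_0^1\psi_t(1)\,dt$, equation (5) yields

$$(1-\beta)Q'\ge\mathbb E\left[\frac{(L-1)^2}{L_\beta}\int_0^1\big(\psi_t(L_\beta)-\beta\psi_t(L)-(1-\beta)\psi_t(1)\big)\,dt\right]>0.$$

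As $Q(0)=0$, the expression (4) is positive on $(0,1)$. Therefore $\mathcal E\ge0$, with equality exactly when $L$ takes two values. Sliding $p_a$ along $\gamma_{GA}$ preserves the number of values of $L$ for $t<1$, so the result follows from (1). □

## 6. Conclusion

The tie between geometric and moment averages under linear schedules rarely survives tuning. Beyond one dimension, it holds for all endpoints only in products of Gaussian location and Wishart families. Moment averaging is never worse for Gaussians or categorical distributions, while neither path dominates for RBMs. These conclusions concern perfect transitions and do not address mixing.

For $d\ge2$, Theorem 1 shows that $P\ge0$ everywhere is necessary for moment averaging never to lose. We have not proved that it is sufficient in general, and leave this open.

## Appendix

### Proof of Theorem 1 from Section 4.1

Choose coordinates with $\mathbf G_a=\mathbf I$, so that $\boldsymbol\xi=\Delta\boldsymbol\eta$, and let $\epsilon=\|\boldsymbol\xi\|$. Write

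$$\nabla A(\boldsymbol\eta_a+\mathbf z)-\mathbf s_a=\mathbf z+\tfrac12C(\mathbf z,\mathbf z)+\tfrac16T(\mathbf z,\mathbf z,\mathbf z)+O(\|\mathbf z\|^4),$$

where $C$ and $T$ are the third and fourth derivatives of $A$. Then $\mathbf c=C(\boldsymbol\xi,\boldsymbol\xi)$. Put $\mathbf t=T(\boldsymbol\xi,\boldsymbol\xi,\boldsymbol\xi)$. We have

$$\boldsymbol\xi^T\mathbf c=\kappa_3,\qquad\boldsymbol\xi^T\mathbf t=\kappa_4,\qquad\boldsymbol\xi^TC(\boldsymbol\xi,\mathbf c)=\|\mathbf c\|^2=\chi,$$

and $\Delta\mathbf s=\boldsymbol\xi+\mathbf c/2+\mathbf t/6+O(\epsilon^4)$.

Solving for the parameters whose moments are $\mathbf s_a+\beta\Delta\mathbf s$ gives

$$\boldsymbol\eta(\beta)-\boldsymbol\eta_a=\beta\boldsymbol\xi+\frac{\beta(1-\beta)}2\mathbf c+\frac{\beta-\beta^3}6\mathbf t-\frac{\beta^2(1-\beta)}2C(\boldsymbol\xi,\mathbf c)+O(\epsilon^4).$$

By smoothness of the inverse moment map, the remainder bound also holds for derivatives in $\beta$, locally uniformly in $\boldsymbol\eta_a$. Taking inner products with $\boldsymbol\xi$ and $\Delta\mathbf s$,

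$$M=\beta\kappa_2+\frac{\beta(1-\beta)}2\kappa_3+\frac{\beta-\beta^3}6\kappa_4-\frac{\beta^2(1-\beta)}2\chi+O(\epsilon^5),$$

$$\int_0^\beta I=M+\frac\beta2\kappa_3+\frac\beta6\kappa_4+\frac{\beta(1-\beta)}4\chi+O(\epsilon^5).$$

In particular, $I=\kappa_2+O(\epsilon^3)$, $I'=-\kappa_3+O(\epsilon^4)$, and

$$I-m=\frac{\kappa_3}2+\frac{\kappa_4}6+\frac{1-2\beta}4\chi+O(\epsilon^5).$$

Differentiating $\rho=1-(I-m)/I$ gives the first factor in (3):

$$\rho'=\frac{B}{2\kappa_2^2}+O(\epsilon^3).$$

The same expansions give

$$\bar I=\kappa_2+\frac{1-\beta}2\kappa_3+\frac{1-\beta-\beta^2}6\kappa_4+\frac{2\beta^2-\beta}4\chi+O(\epsilon^5),$$

so $Q=\beta^2P/12+O(\epsilon^5)$. Also $H=\kappa_2+O(\epsilon^3)$, which is positive for small $\epsilon$. By (4), the second factor is

$$\frac{\bar I}{\sqrt H}-\sqrt I=\frac{\beta(2-\beta)P}{24\sqrt{\kappa_2}}+O(\epsilon^4).$$

Since $\int_0^1\beta(1-\beta)(2-\beta)\,d\beta=\frac14$, Lemma 2 gives

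$$\mathcal E(p_a,p_b)=\frac{BP}{384\,\kappa_2^{5/2}}+O(\epsilon^6).$$

Replacing $p_a$ with $\gamma_{GA}(t)$ multiplies $\Delta\boldsymbol\eta$ by $1-t$ and moves the base point by $O(\epsilon)$. Hence

$$\mathcal E(\gamma_{GA}(t),p_b)=(1-t)^5\left[\frac{BP}{384\,\kappa_2^{5/2}}+O(\epsilon^6)\right].$$

Substitution into (1) gives (6). □

### Proof of Lemma 3 from Section 5.1

Let $\sigma$ denote the slope to be bounded. Scaling all positions by a common factor, with the weights fixed, changes neither $\sigma$ nor $q$. We may thus assume $y_1-y_2=1$. Then

$$\sigma=\int_0^\infty V\nu\,dx,\qquad\nu=\nu_1-\nu_2,\qquad\nu_j(x)=\frac{y_j^2}{(x+y_j)^3}.$$

The function $\nu$ has integral zero. Since $\nu_1/\nu_2$ is strictly increasing, $\nu$ changes sign exactly once, from negative to positive, at some $x_0>0$.

All the operations below preserve the total weight $X^2$, and hence the function $\omega$. Put

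$$\tau_0=\frac{a^2}{a^2+b^2},\qquad k=\frac{a^2b^2}{a^2+b^2}>q^2.$$

**Step 1: Merging terms.** *Any group of terms in $V^{-2}$ can be replaced by one term with the same total weight, positioned within the range of the group, without increasing $\sigma$.*

Let the group have total weight $w>0$, and let $U=\big(\sum w_j(x+y_j)^{-2}\big)^{-1/2}$, summing over the group. Hölder's inequality gives

$$U'=\frac{\sum w_j(x+y_j)^{-3}}{\big(\sum w_j(x+y_j)^{-2}\big)^{3/2}}\ge\frac1{\sqrt w}.$$

Choose $y$ so that $U(x_0)=(x_0+y)/\sqrt w$. This $y$ lies within the range of the group. Replacing $U$ by $(x+y)/\sqrt w$ can only increase $V$ where $\nu<0$ and decrease it where $\nu>0$, which proves the claim.

We may therefore assume that there are three terms. Write $y_3=y_2+\tau$.

**Step 2: An exact value.** *If $\tau=\tau_0$, then $\sigma=\omega(k)$.*

At this position, $a^2(1-\tau)=b^2\tau=k$. Let $Z=y_3/V(0)$. By (8),

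$$X-Z=a^2(1-\tau)R(y_1)-b^2\tau R(y_2)=k\sigma.$$

Directly from the definitions,

$$X^2-Z^2=a^2(1-\tau)(y_1+y_3)-b^2\tau(y_2+y_3)=k.$$

Thus $\sigma=1/(X+Z)=\omega(k)$. If $w_3=0$, the position $y_3$ is irrelevant, so $\sigma=\omega(k)$ and the lemma holds. Assume from now on that $w_3>0$.

**Step 3: Moving the third term.** *With the weights fixed, $\sigma$ is nonincreasing in $\tau$ for $\tau\le\tau_0$ and nondecreasing for $\tau\ge\sqrt{\tau_0}$.*

Let $N(x)=(x+y_3)^2/V(x)^2$. Differentiation gives

$$\frac{\partial\sigma}{\partial\tau}=w_3\int_0^\infty N^{-3/2}\nu\,dx,\qquad N'=2(x+y_3)\big[a^2(1-\tau)\nu_1-b^2\tau\nu_2\big].$$

The function $-\int_0^x\nu$ rises from zero to its maximum at $x_0$ and then falls back to zero. Let $x_-<x_+$ be the two points where it takes a given intermediate value $c$. Changing variables on each side of $x_0$,

$$\int_0^\infty N^{-3/2}\nu\,dx=\int\big[N(x_+)^{-3/2}-N(x_-)^{-3/2}\big]\,dc.$$

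It suffices to determine the sign of $N(x_-)-N(x_+)$.

On $[x_-,x_+]$, the densities $\nu_1$ and $\nu_2$ have equal mass. If $\bar x_1$ and $\bar x_2$ are their normalized means on this interval, the required sign is that of

$$b^2\tau(\bar x_2+y_3)-a^2(1-\tau)(\bar x_1+y_3). \tag{11}$$

Direct integration shows that $\bar x_j+y_j$ is the harmonic mean of $x_-+y_j$ and $x_++y_j$. The derivative of this harmonic mean with respect to $y_j$ lies in $[1,2]$. Since $y_1-y_2=1$, we obtain

$$\bar x_2\le\bar x_1\le\bar x_2+1.$$

If $\tau\le\tau_0$, then $1-\tau>0$ and $b^2\tau\le a^2(1-\tau)$, so (11) is nonpositive. If $\tau\ge1$, it is nonnegative. If $\sqrt{\tau_0}\le\tau<1$, then $\bar x_2+y_3\ge\tau$ gives

$$\frac{\bar x_1+y_3}{\bar x_2+y_3}\le\frac{1+\tau}{\tau}\le\frac{b^2\tau}{a^2(1-\tau)},$$

so (11) is again nonnegative. This proves the claim, and we may now assume $\tau_0\le\tau\le\sqrt{\tau_0}$.

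**Step 4: Two lower bounds.** Set $\tilde b^2=a^2(1-\tau)/\tau\le b^2$. Leave weight $\tilde b^2y_2^2$ at $y_2$, and use Step 1 to merge the rest of $w_2$ with the third term. The merged position is at most $y_2+\tau$. For the new pair $(a,\tilde b)$, the threshold $\tau_0$ equals the original $\tau$. Steps 3 and 2 therefore give

$$\sigma\ge\omega\Big(\frac{a^2\tilde b^2}{a^2+\tilde b^2}\Big)=\omega\big(a^2(1-\tau)\big). \tag{12}$$

For the second bound, return to the three terms left after Step 3 and split $[y_2,y_1]$ at $y_3$. We have $V'\ge1/X$ as in Step 1, and $R(y)=\int_0^\infty V(yx)(1+x)^{-3}\,dx$. Hence $R'\ge1/(2X)=\omega(0)$, which bounds the slope on $[y_3,y_1]$.

To bound the slope on $[y_2,y_3]$, apply Step 3 after rescaling, with $(y_3,y_2)$ as the distinguished pair. The remaining position $y_1$ lies above this interval, so lowering it to $y_3$ cannot increase the slope. This leaves two terms. With $\tilde a^2=(w_1+w_3)/y_3^2\ge a^2$, Step 2 gives their slope as

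$$\omega\Big(\tau^2\frac{\tilde a^2b^2}{\tilde a^2+b^2}\Big)\ge\omega(\tau^2k).$$

Combining the two intervals and using convexity of $\omega$,

$$\sigma\ge(1-\tau)\,\omega(0)+\tau\,\omega(\tau^2k)\ge\omega(\tau^3k). \tag{13}$$

**Step 5: Choosing a bound.** Let $r=b/(a+b)$. Then

$$q^2=a^2r^2=k(1-2r+2r^2),\qquad\tau_0=\frac{(1-r)^2}{1-2r+2r^2}.$$

If $\tau<1-r^2$, then (12) gives $\sigma>\omega(q^2)$.

Otherwise $1-r^2\le\tau\le\sqrt{\tau_0}$, so $(1+r)^2(1-2r+2r^2)\le1$. This simplifies to $2r+2r^2\le1$, which forces $r<2/5$. Consequently,

$$\tau^3\ge1-3r^2>1-2r+2r^2,$$

and (13) gives $\sigma>\omega(q^2)$. □
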